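# A SHORT PROOF OF THE CONVERGENCE BALL THEOREM FOR THE INEXACT NEWTON-LIKE METHOD UNDER WEAK LIPSCHITZ CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the local convergence theorem of Argyros and George for the inexact Newton-like method in a Banach space, under radius and center Lipschitz conditions with nondecreasing averages. The convergence ball and the error estimate are the same as theirs. The derivative is inverted only at the solution, and the only tool is the mean value inequality. The Banach lemma on invertible operators and the auxiliary monotonicity lemmas are not needed. Changing one line gives the version with the center condition alone. Under the same Lipschitz conditions and norm bounds on the iteration matrix, we also sharpen their estimate for the Newton-arithmetic mean method.

*2020 Mathematics Subject Classification:* 65J15, 65H10, 49M15.

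*Key words and phrases:* inexact Newton-like method, convergence ball, local convergence, weak Lipschitz condition, mean value inequality.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $U(x^*,r)\subset X$ be the open ball of radius $r>0$ about $x^*$, and let $F:U(x^*,r)\to Y$ be Fréchet differentiable. We wish to approximate the point $x^*$, which is assumed to solve

$$F(x)=0. \tag{1.1}$$

Such equations are usually solved by Newton's method or a variant of it. A semi-local analysis of these methods works from data at the starting point. A local analysis, which is our subject, works from data at $x^*$ and produces a ball of admissible starting points. As in [2], the Inexact Newton-Like Method (INLM) is the iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n=0,1,\dots, \tag{1.2}$$

where $A(x)$ approximates $F'(x)$ and $A(x)^{-1}\in L(Y,X)$, the space of bounded linear operators from $Y$ to $X$.

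Throughout, $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$. We write $\rho(x)=\|x-x^*\|$ and $x_\theta=x^*+\theta(x-x^*)$. The functions $L$ and $L_0$ are nonnegative, nondecreasing and integrable on $[0,r]$. We consider three conditions, each for all $x\in U(x^*,r)$ and $\theta\in[0,1]$. They are the radius Lipschitz condition

$$\|F'(x^*)^{-1}(F'(x)-F'(x_\theta))\|\le\int_{\theta\rho(x)}^{\rho(x)}L(u)\,du, \tag{1.3}$$

the approximation condition

$$\|A(x)^{-1}F'(x)\|\le a_1,\qquad \|I-A(x)^{-1}F'(x)\|\le a_2<1, \tag{1.4}$$

and the center Lipschitz condition

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\int_0^{\rho(x)}L_0(u)\,du. \tag{1.5}$$

Following [2], (C) stands for all three conditions and (C$_0$) for the last two.

Conditions with averages were used by Wang [11] for Newton's method, and by Chen and Li [4] and Chen and Sun [5] for inexact and Newton-like methods. Argyros and George [2] enlarged the ball of [5] by distinguishing $L_0$ from $L$; see also the later study [1]. Majorant functions give another approach [7], [8], [9], and the last two of these papers also allow residuals in the linear systems.

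The proofs known to us share two preparatory steps. First, the Banach lemma shows that $F'(x)$ is invertible and bounds $F'(x)^{-1}F'(x^*)$. This operator is then inserted into the error through the factorization

$$A(x)^{-1}=\big[A(x)^{-1}F'(x)\big]\,\big[F'(x)^{-1}F'(x^*)\big]\,F'(x^*)^{-1}. \tag{1.6}$$

Second, the monotonicity of a scalar quotient is established separately or assumed. See [2, (1.7) and Lemmas 1.1, 1.2] and [8, Lemma 10 and Proposition 7].

We dispense with both steps. The method never uses $F'(x)^{-1}$, and the proof need not use it either. What matters is the single number $c=\|A(x)^{-1}F'(x^*)\|$. It is finite by hypothesis, and the triangle inequality bounds it by $a_1$ plus a fraction of itself. The monotonicity can be read off once the integrals are written over $[0,1]$.

The devices involved are classical. Absorbing a fraction of a norm is how one bounds an inverse that is already known to exist; here we apply this to $A(x)^{-1}F'(x^*)$, where existence is not in question. The map $y\mapsto y-BF(y)$ with $B$ fixed comes from the simplified Newton method and the inverse function theorem. A radius of attraction is obtained from the derivative of an iteration map in [3]. An integral over $[0,1]$ is used to prove monotonicity, in majorant form, in [8, Proposition 7].

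We quote only the mean value inequality [6, (8.5.1)].

**Lemma 1.1.** *If $\varphi:[0,1]\to X$ is differentiable, $g$ is continuous and $\|\varphi'(\theta)\|\le g(\theta)$ on $[0,1]$, then $\|\varphi(1)-\varphi(0)\|\le\int_0^1g(\theta)\,d\theta$.*

## 2. Local convergence of (INLM)

We begin with the main result, which is [2, Theorem 2.1]. If $x_0=x^*$ the iteration is stationary, so we leave this case aside.

**Theorem 2.1.** *Assume (C), $\int_0^rL_0(u)\,du<1$, and*

$$\frac{a_1\int_0^rL(u)u\,du}{r\big(1-\int_0^rL_0(u)\,du\big)}+a_2\le1. \tag{2.1}$$

*Let $0<\rho_0:=\|x_0-x^*\|<r$. Then (INLM) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. For every $n\ge0$,*

$$\|x_{n+1}-x^*\|\le\frac{a_1\int_0^{\rho_0}L(u)u\,du}{\rho_0^2\big(1-\int_0^{\rho_0}L_0(u)\,du\big)}\|x_n-x^*\|^2+a_2\|x_n-x^*\|, \tag{2.2}$$

*and $\|x_n-x^*\|\le q^n\rho_0$, where*

$$q:=\frac{a_1\int_0^{\rho_0}L(u)u\,du}{\rho_0\big(1-\int_0^{\rho_0}L_0(u)\,du\big)}+a_2<1. \tag{2.3}$$

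*Proof.* The function

$$K(t)=\frac{a_1\int_0^1sL(st)\,ds}{1-\int_0^tL_0(u)\,du},\qquad 0\le t\le r,$$

is nondecreasing, because its numerator is nondecreasing and its positive denominator is nonincreasing. With $u=st$, condition (2.1) reads $a_2+rK(r)\le1$, and the fraction in (2.2) is $K(\rho_0)$. Hence $q=a_2+\rho_0K(\rho_0)\le a_2+(1-a_2)\rho_0/r<1$.

Fix $x\in U(x^*,r)$ and put $\rho=\rho(x)$, $B=A(x)^{-1}$ and $c=\|BF'(x^*)\|<\infty$. Since $\|BT\|\le c\|F'(x^*)^{-1}T\|$ for every $T\in L(X,Y)$, conditions (1.3)–(1.5) give

$$c\le\|BF'(x)\|+\|B(F'(x^*)-F'(x))\|\le a_1+c\int_0^\rho L_0(u)\,du, \tag{2.4}$$

$$\|I-BF'(x_\theta)\|\le a_2+\|B(F'(x)-F'(x_\theta))\|\le a_2+c\rho\int_\theta^1L(s\rho)\,ds. \tag{2.5}$$

The path $\varphi(\theta)=x_\theta-BF(x_\theta)$ runs from $x^*$ to $x^+:=x-BF(x)$, with velocity $(I-BF'(x_\theta))(x-x^*)$. Apply Lemma 1.1 with the bound (2.5), interchange the two integrations, and solve (2.4) for $c$. This yields

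$$\rho(x^+)\le a_2\rho+c\rho^2\int_0^1sL(s\rho)\,ds\le a_2\rho+K(\rho)\rho^2. \tag{2.6}$$

So if $\rho(x_n)\le\rho_0$, then $\rho(x_{n+1})\le a_2\rho(x_n)+K(\rho_0)\rho(x_n)^2\le q\rho(x_n)$. All the assertions follow by induction. $\square$

The same argument proves [2, Theorem 2.2], in which (1.3) is not assumed.

**Theorem 2.2.** *Assume (C$_0$), $\int_0^rL_0(u)\,du<1$, and $a_2+rK_0(r)\le1$, where*

$$K_0(t)=\frac{a_1\int_0^tL_0(u)(2t-u)\,du}{t^2\big(1-\int_0^tL_0(u)\,du\big)}.$$

*Let $0<\rho_0:=\|x_0-x^*\|<r$. Then (INLM) is well defined, stays in $U(x^*,r)$ and converges to $x^*$. Moreover, $q_0:=a_2+\rho_0K_0(\rho_0)<1$ and*

$$\|x_{n+1}-x^*\|\le K_0(\rho_0)\|x_n-x^*\|^2+a_2\|x_n-x^*\|,\qquad n\ge0. \tag{2.7}$$

*Proof.* Apply (1.5) at both $x$ and $x_\theta$ to replace (2.5) by

$$\|I-BF'(x_\theta)\|\le a_2+c\rho\Big(\int_0^1L_0(s\rho)\,ds+\int_0^\theta L_0(s\rho)\,ds\Big).$$

The bracket has integral $\int_0^1(2-s)L_0(s\rho)\,ds$ over $\theta\in[0,1]$. The preceding proof therefore applies with $(2-s)L_0(st)$ in place of $sL(st)$. This change turns $K$ into $K_0$. $\square$

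**Remark 2.3.** The inequalities $\int_0^rL_0<1$ and $a_2<1$ are implicit in [2], so stating them loses nothing. The first is needed there for the Banach lemma. The second follows from (2.1) when $L$ is positive, as it is in [2, Lemma 1.1].

We have also corrected misprints. The hypothesis printed in [2] as $F'(x^*)=0$ means $F(x^*)=0$. In [2, (2.5)], the upper limit $\rho(x_n)$ should be $\rho(x_0)$, and the factor $\rho(x_0)$ in the denominator should be squared. Our (2.7) is the estimate reached at the end of the proof given there.

**Remark 2.4.** The inversion of $F'(x)$ is absent from the argument, even implicitly. Lemma 1.1 holds in every normed space, as one sees by passing to the completion. Both proofs are therefore valid in arbitrary normed spaces, where $F'(x)^{-1}$ may not exist.

For example, let $X=Y$ be the real polynomials on $[0,1]$ with the maximum norm. Take $F(x)=x+x^2/2$, $x^*=0$ and $A(x)=I$. The hypotheses of Theorem 2.1 hold with $L=L_0=1$, $r=a_2=1/3$ and $a_1=4/3$. But $F'(x)$ is multiplication by $1+x$, which is not surjective for any nonconstant $x$. Thus the factorization (1.6) is unavailable, while the proof above applies unchanged.

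## 3. Special cases and applications

When $L$ and $L_0$ are constants,

$$K(t)=\frac{a_1L}{2(1-L_0t)},\qquad K_0(t)=\frac{3a_1L_0}{2(1-L_0t)}.$$

Solving the conditions on $r$ recovers the radii in [2, Corollaries 3.1 and 3.2].

**Corollary 3.1.** *Let $L,L_0,a_1$ be positive constants. Under (C), the conclusions of Theorem 2.1 hold if*

$$r\le\frac{2(1-a_2)}{La_1+2L_0(1-a_2)}. \tag{3.1}$$

*Under (C$_0$), those of Theorem 2.2 hold if (3.1) is satisfied with $3L_0$ in place of $L$.*

We turn to Galligani's Newton-arithmetic mean method (NAM) [10] in $X=Y=\mathbb R^k$. Take two splittings $F'(x)=M_1(x)-N_1(x)=M_2(x)-N_2(x)$ with $M_1(x)$ and $M_2(x)$ invertible, and set

$$P(x)=\tfrac12\big(M_1(x)^{-1}+M_2(x)^{-1}\big),\qquad H(x)=I-P(x)F'(x).$$

With $j_n\ge1$ inner iterations at step $n$, the method is (see [2, (3.10)–(3.13)])

$$x_{n+1}=x_n-\sum_{i=0}^{j_n-1}H(x_n)^iP(x_n)F(x_n).$$

**Theorem 3.2.** *Assume (1.3), (1.5), $\int_0^rL_0(u)\,du<1$ and (2.1), where now*

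$$\|I-H(x)\|\le a_1,\qquad\|H(x)\|\le a_2<1\qquad\text{for all }x\in U(x^*,r).$$

*Then the conclusions of Theorem 2.1 hold for (NAM), for every choice of the positive integers $j_n$.*

*Proof.* Fix $x\in U(x^*,r)$ and $j\ge1$. Put $B=\sum_{i=0}^{j-1}H(x)^iP(x)$ and $\sigma=\sum_{i=0}^{j-1}a_2^i\ge1$. Then

$$BF'(x)=\sum_{i=0}^{j-1}H(x)^i(I-H(x))=I-H(x)^j,$$

so $\|BF'(x)\|\le\sigma a_1$ and $\|I-BF'(x)\|\le a_2^j=1-\sigma(1-a_2)$.

The derivation of (2.6) used nothing about $B$ except its boundedness and bounds on these two norms. For $x^+=x-BF(x)$ and $\rho=\rho(x)$, it now gives

$$\rho(x^+)\le\big[1-\sigma\big(1-a_2-\rho K(\rho)\big)\big]\rho\le a_2\rho+K(\rho)\rho^2.$$

The last step uses $\sigma\ge1$ and $a_2+\rho K(\rho)\le a_2+rK(r)\le1$. This is (2.6) again, and the same induction completes the proof. $\square$

**Remark 3.3.** The estimates in [2, Theorem 3.4] have $a_1/(1-a_2)$ where ours have $a_1$. For constant $L$ and $L_0$, the radius in [2, Corollary 3.5] is

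$$\frac{2(1-a_2)^2}{La_1+2L_0(1-a_2)^2}.$$

Theorem 3.2 allows the radius (3.1), which is strictly larger when $a_2>0$.

## References

[1] I. K. Argyros, Y. J. Cho, S. George, and Y. Xiao, *Local convergence of inexact Newton-like method under weak Lipschitz conditions*, Acta Math. Sci. **40** (2020), 199–210.

[2] I. K. Argyros and S. George, *The convergence ball of inexact Newton-like method in Banach space under weak Lipschitz condition*, J. Chungcheong Math. Soc. **28** (2015).

[3] E. Cătinaş, *Estimating the radius of an attraction ball*, Appl. Math. Lett. **22** (2009), 712–714.

[4] J. Chen and W. Li, *Convergence behaviour of inexact Newton methods under weak Lipschitz condition*, J. Comput. Appl. Math. **191** (2006), 143–164.

[5] J. Chen and Q. Sun, *The convergence ball of Newton-like methods in Banach space and applications*, Taiwanese J. Math. **11** (2007), 383–397.

[6] J. Dieudonné, *Foundations of Modern Analysis*, Academic Press, New York, 1960.

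[7] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534.

[8] O. P. Ferreira and M. L. N. Gonçalves, *Local convergence analysis of inexact Newton-like methods under majorant condition*, Comput. Optim. Appl. **48** (2011), 1–21. Statement numbers refer to arXiv:0807.3903.

[9] M. L. N. Gonçalves and F. R. Oliveira, *An inexact Newton-like conditional gradient method for constrained nonlinear systems*, arXiv:1705.07684.

[10] E. Galligani, *The Newton-arithmetic mean method for the solution of systems of nonlinear equations*, Appl. Math. Comput. **134** (2003), 9–34.

[11] X. Wang, *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal. **20** (2000), 123–134.
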